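\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\T{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ml{\mathcal L}
\def\pr{{\rm pr}}
\def\ind{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Sharp Conditions for Inference on the Minimal Clinically Important Difference with Many Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The minimal clinically important difference (MCID) is the smallest change in an outcome that patients regard as worthwhile. Zhou, Bisson and Zhao (2021) estimate an individualized MCID by minimizing a nonconvex surrogate loss of width $\delta$. They give an asymptotic representation and a normal limit when the number $p$ of covariates is fixed and $n\delta^4\to\infty$. We let $p$ grow and determine exactly when the representation is valid. In a reflection model, which contains their location examples, it holds if and only if $p/(n\delta^3)\to0$ and $(1-2\pi)p^2/(n\delta)\to0$, where $\pi$ is the proportion of patients who report improvement. No logarithmic factor appears, and the covariates may have any sub-Gaussian law. The second condition comes from a bias caused by unequal class sizes. Averaging over balanced subsamples removes this bias without increasing the asymptotic variance, so that for fixed $\delta$ the Wald interval is valid whenever $p=o(n)$. Without any symmetry, we show that the estimator is asymptotically normal about a deterministic center whenever $p=o(n\delta^3)$.
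\end{abstract}

\section{Introduction}

A treatment can produce a change that is detectable in a trial and yet too small for patients to care about. The minimal clinically important difference (MCID) of \citet{jaeschke} marks the point at which a change begins to matter. This point varies from patient to patient, so one would like to estimate it from a clinical profile and attach a confidence interval to the estimate. Profiles can be long and trials are often small. It is therefore useful to know how many covariates such an interval can tolerate.

\subsection{What is Known about Inference for the MCID}

\citet{hedayat} defined the MCID through a classification risk. \citet{zbz}, henceforth ZBZ, took the individualized MCID (iMCID) to be linear in $p$ covariates and replaced the zero-one loss by a nonconvex surrogate of width $\delta$. They showed that the surrogate is exactly Fisher consistent in a symmetric location model. Their Theorem 1 states that the estimator is asymptotically normal with a sandwich variance when $p$ is fixed and $n\delta^4\to\infty$.

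The estimator is a weighted form of the smoothed maximum score estimator of \citet{horowitz}. For fixed $p$, it is understood that $\delta\asymp n^{-1/3}$ separates normal limits from limits of the type found by \citet{kp}; see \citet{djw} and, for a related smoothing, \citet{jpw}. \citet{liu} obtain root-$n$ normality with a fixed surrogate, also for fixed $p$. \citet{chen} give sufficient conditions for normality when $p$ diverges, the covariates are sub-Gaussian and the kernel has a Lipschitz derivative. \citet{feng22,feng24} study estimation and testing for a sparse iMCID. We know of no necessary and sufficient condition when $p$ grows.

More is known for a loss that does not change with $n$. In linear regression, \citet{huber}, \citet{portnoy} and \citet{mammen} studied how fast $p$ may grow, and the observation that symmetric errors remove the bias goes back to this work. For smooth estimating equations, \citet{lin} obtain a linear expansion with an explicit bias when $p^{3/2}=o(n)$, up to logarithms, and show that the bias matters once $p^2\asymp n$. Limit theorems with $p$ proportional to $n$ are available under Gaussian or Poincar\'e-type assumptions on the covariates or errors \citep{lei,bellec,louart}. Our loss differs in three ways: it is nonconvex, its second derivative may jump, and that derivative is of order $\delta^{-2}$.

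\subsection{Our Contribution}

The usual proof of asymptotic normality bounds the Euclidean norm of the remainder in a linear expansion. Here that route requires $p^2=o(n\delta^3)$. We show that much less is needed.

First, without any symmetry assumption, every linear contrast of the global minimizer is asymptotically linear and normal about a deterministic center as soon as $p=o(n\delta^3)$. The center is within $O\{p/(n\delta)\}$ of the population minimizer, up to a negligible term.

Second, under a reflection symmetry implied by the location model of ZBZ, their asymptotic representation holds \emph{if and only if}
\begin{equation}\label{eq:iff}
\frac{p}{n\delta^3}\to0\qquad\text{and}\qquad(1-2\pi)\frac{p^2}{n\delta}\to0,
\end{equation}
where $\pi$ is the probability of reporting improvement. Necessity holds for every sequence of distributions in the model, and not only for a least favorable one.

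Third, averaging the estimator over balanced subsamples removes the second condition in (\ref{eq:iff}) and leaves the asymptotic variance unchanged.

The proof uses the Efron--Stein inequality and leave-one-out comparisons, which are familiar in high-dimensional regression \citep{elk,lei}. The step that we believe to be new is the following. An observation outside a window of width $2\delta$ has no effect on the estimator, so deleting it is the same as sliding it out of the window. A Poincar\'e inequality on the window then replaces the $n$ leave-one-out differences by $n$ derivatives. These all involve one and the same Hessian, and its consistency in operator norm is enough.

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:alg} describes the balanced estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

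\section{Method}

\subsection{Problem Formulation}\label{sec:form}

Let $X\in\mathbb R$ be the change in outcome. Let $Y=1$ if the patient reports improvement and $Y=-1$ otherwise, and let $Z\in\mathbb R^p$ be the clinical profile, with first coordinate $1$. As in ZBZ, $\pi=\pr(Y=1)\in(0,1)$ is treated as known, and $w(1)=1/\pi$, $w(-1)=1/(1-\pi)$. Put $\xi(\beta)=Y(X-\beta\T Z)$. The iMCID at a profile $z_0$ is $z_0\T\beta^0$, where $\beta^0$ minimizes the zero-one risk $E[w(Y)\ind\{\xi(\beta)<0\}]$.

For a kernel $K$, let $L(u)=\int_u^\infty K$, $L_\delta(u)=L(u/\delta)$ and $K_\delta(u)=\delta^{-1}K(u/\delta)$. Let $\beta^*$ minimize $\ml(\beta)=E[w(Y)L_\delta\{\xi(\beta)\}]$. From $n$ independent copies of $(X,Y,Z)$, the estimator $\wh\beta_\lambda$ of ZBZ is any minimizer over $\mathbb R^p$ of
\begin{equation}\label{eq:obj}
\ml_\lambda(\beta)=\frac1n\sum_{i=1}^nw(Y_i)L_\delta\{\xi_i(\beta)\}+\frac\lambda2\|\beta_{-1}\|^2,
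\end{equation}
where $\beta_{-1}$ omits the intercept. It is defined arbitrarily if the minimum is not attained. Write $\xi=\xi(\beta^*)$ and
\[
H=-E\{w(Y)K_\delta'(\xi)ZZ\T\},\qquad G=E\{w(Y)^2K_\delta(\xi)^2ZZ\T\}.
\]

The dimension $p$, the width $\delta\in(0,1]$, the penalty $\lambda\ge0$ and the law of $(X,Y,Z)$ may depend on $n$, while $\pi$ and $K$ are fixed. The letters $c,C$ denote positive constants that do not depend on $n$. We use the following conditions.
\begin{itemize}
\item[(C1)] $K$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$ and integrates to one, and $K'$ has bounded variation.
\item[(C2)] $E\exp\{(v\T Z)^2/C\}\le2$ for all unit vectors $v$.
\item[(C3)] Each conditional density $g$ of $X$ given $(Y,Z)$ is bounded by $C$, is $C$-Lipschitz, and satisfies
$g(x)\le C\max\{\inf_{[x-2\delta,x]}g,\ \inf_{[x,x+2\delta]}g\}$ for all $x$.
\end{itemize}
Condition (C1) covers every loss in the family of ZBZ whose second derivative has bounded variation. In particular it covers their quadratic loss, for which $K(u)=4\min(u,1-u)$ on $[0,1]$. It also covers higher order kernels. Condition (C2) allows discrete and dependent covariates. Condition (C3) is invariant under shifts and reflections, so it also holds for the conditional density of $\xi$. From now on $g$ denotes that density.

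Our exact results concern the following reflection model.
\begin{itemize}
\item[(R)] $K\ge0$ vanishes outside $[0,1]$, and $E(ZZ\T)\succeq cI$. For some $\beta^0$, $Y$ is independent of $(\xi(\beta^0),Z)$. The density $g(\cdot\mid z)$ of $\xi(\beta^0)$ given $Z=z$ satisfies $g'\ge c$ almost everywhere on $[-c,\delta+c]$, and $g(u+s\mid z)\ge g(u-s\mid z)$ for $0\le u\le\delta$ and $s\ge0$.
\end{itemize}
Thus the outcome distributions of the two classes are mirror images about the iMCID. They may be skewed, and their shape may depend on $z$.

\begin{lemma}\label{lem:model}
(a) Under (C1)--(C3) and (R), $\beta^0$ is the unique minimizer of both the zero-one risk and $\ml$. Hence $\beta^*=\beta^0$. Moreover,
\begin{equation}\label{eq:curv}
\ml(\beta)-\ml(\beta^*)\ge c\min(\|\beta-\beta^*\|^2,1)\ \text{ for all }\beta,\qquad\delta G\succeq cI.
\end{equation}
(b) Let $Y$ be independent of $Z$, and let $X$ have density $f(x-\mu_\pm\T z)$ given $Y=\pm1$ and $Z=z$. Suppose that $f$ is fixed, symmetric and Lipschitz, that $f'$ has a positive essential infimum on each compact subset of $(-\infty,0)$, and that $\delta+c\le(\mu_+-\mu_-)\T Z/2\le C$. Then (C3) and the requirements of (R) on $\xi(\beta^0)$ hold with $\beta^0=(\mu_++\mu_-)/2$.
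\end{lemma}

Part (b) covers the five densities listed by ZBZ: normal, Student, Laplace, Cauchy and logistic. Independence of $Y$ and $Z$, and a separation of the two centers relative to $\delta$, are used in the proofs of their Lemmas 1 and 2 although not stated there. The first assumption is explicit in \citet{xu}.

\subsection{Algorithm}\label{sec:alg}

The weights $w(Y)$ balance the two classes in expectation but not in distribution. As we shall see, this produces a bias when $p$ is large. Random thinning of the larger class balances them in distribution, and averaging over thinnings recovers the discarded information. The device is known in classification as under-bagging \citep{wallace,takahashi}. Let $\pi_0=\min(\pi,1-\pi)$.

\begin{algorithm}[h]
\caption{The balanced estimator $\wt\beta_\lambda$}\label{alg}
\begin{algorithmic}
\For{$j=1,\dots,J$}
\State Independently for each $i$, set $W_{ij}=1/\pi_0$ with probability $\pi_0w(Y_i)$, else $W_{ij}=0$
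\State Let $\wh\beta^{(j)}$ minimize (\ref{eq:obj}) with $W_{ij}$ in place of $w(Y_i)$
\EndFor
\State\Return $\wt\beta_\lambda=J^{-1}\sum_j\wh\beta^{(j)}$
\end{algorithmic}
\end{algorithm}

When $\pi=1/2$, no observation is discarded and we recover $\wh\beta_\lambda$. For either estimator, let $\wh H$ and $\wh G$ be the full-sample averages corresponding to $H$ and $G$, with $\beta^*$ replaced by the estimate. Put $\wh\sigma^2(z_0)=z_0\T\wh H^{-1}\wh G\wh H^{-1}z_0/n$.

\subsection{Theory}\label{sec:theory}

The linear term and its variance are
\[
\ell_n=-H^{-1}\frac1n\sum_{i=1}^nw(Y_i)Y_iZ_iK_\delta(\xi_i),\qquad\sigma_n^2(z_0)=z_0\T H^{-1}GH^{-1}z_0/n.
\]
Under our conditions $\sigma_n^2(z_0)\asymp\|z_0\|^2/(n\delta)$. We say that an estimator $\wh\beta$ has the \emph{asymptotic representation} if
\begin{equation}\label{eq:AL}
z_0\T(\wh\beta-\beta^*-\ell_n)=o_P\{\sigma_n(z_0)\}\quad\text{for every deterministic sequence }z_0\ne0.
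\end{equation}
When $n\delta\to\infty$, this implies
\begin{equation}\label{eq:AN}
z_0\T(\wh\beta-\beta^*)/\sigma_n(z_0)\to N(0,1)\quad\text{in distribution for every such sequence}.
\end{equation}
For fixed $p$, (\ref{eq:AN}) is the conclusion of Theorem 1 and Corollary 1 of ZBZ, written so that it also makes sense when $\delta\to0$. We need three more conditions.
\begin{itemize}
\item[(C4)] The inequalities (\ref{eq:curv}) hold.
\item[(C5)] $\bar\lambda=\lambda(1+\|\beta^*\|^2)=o(n^{-1/2})$.
\item[(C6)] Either $\delta\ge c$, or each $g'$ is $C$-Lipschitz.
\end{itemize}
Condition (C4) is automatic under (R), and (C6) is used only to evaluate the bias. Put
\[
\kappa=p/(n\delta^3),\qquad\rho=\kappa^{1/2}\log(1/\kappa).
\]

\begin{theorem}\label{thm:exp}
Assume (C1)--(C5) and $\kappa\to0$. There are deterministic vectors $b_n$ and events $\mathcal E_n$ such that, for large $n$, $\pr(\mathcal E_n^c)\le C(n\delta^3)^{-2}$ and
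\begin{equation}\label{eq:main}
\sup_{\|v\|=1}E\big[\{v\T(\wh\beta_\lambda-\beta^*-\ell_n-b_n)\}^2\ind_{\mathcal E_n}\big]\le C\Big(\frac{\rho^2}{n\delta}+\bar\lambda^2\Big).
\end{equation}
Consequently $\wh\beta_\lambda-b_n$ satisfies (\ref{eq:AL}) and (\ref{eq:AN}). Moreover:
\begin{itemize}
\item[(i)] Under (C6), $\|b_n\|\le C\{p/(n\delta)+\rho(n\delta)^{-1/2}\}$.
\item[(ii)] Under (R) with $\pi=1/2$, $b_n=0$.
\item[(iii)] Under (R) and (C6), $\|b_n-b_n^0\|\le C\rho\{p/(n\delta)+(n\delta)^{-1/2}\}$, where
\[
b_n^0=\frac{1-2\pi}{2n\pi(1-\pi)}H^{-1}E\Big\{Z\,(Z\T H^{-1}Z)\int K_\delta(x)^2g'(x\mid Z)\,dx\Big\}.
\]
\end{itemize}
\end{theorem}

By (i), under (C1)--(C6) the conditions $p=o(n\delta^3)$ and $p^2=o(n\delta)$ suffice for (\ref{eq:AL}) and (\ref{eq:AN}) without any symmetry. The vector $b_n^0$ has the form of the classical second-order bias, as in \citet{lin}. Part (iii) shows that it remains the leading term on the whole range $p=o(n\delta^3)$. Under (R), neither of the resulting conditions can be relaxed.

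\begin{theorem}\label{thm:iff}
Assume (C1)--(C3), (C5) and (R), and also (C6) if $\pi\ne1/2$. There are constants $c_0,C_0>0$ such that the following holds whenever $n\delta\to\infty$ and $p\le c_0n$. The estimator $\wh\beta_\lambda$ has the asymptotic representation (\ref{eq:AL}), with $\beta^*=\beta^0$, if and only if (\ref{eq:iff}) holds. Furthermore, the normal limit (\ref{eq:AN}) itself fails in each of these cases:
\begin{itemize}
\item[(a)] $\limsup\kappa>C_0$;
\item[(b)] $p$ is bounded and $\limsup\kappa>0$;
\item[(c)] $\kappa\to0$, but the second condition in (\ref{eq:iff}) fails.
\end{itemize}
\end{theorem}

The balanced estimator needs only the first condition.

\begin{theorem}\label{thm:bal}
Assume (C1)--(C3), (C5), (R) and $\kappa\to0$. If $J\to\infty$ and $J\le n\delta^3$, then for every $\pi$ the estimator $\wt\beta_\lambda$ satisfies (\ref{eq:AL}) and (\ref{eq:AN}), with $\beta^*=\beta^0$ and the same $\ell_n$ and $\sigma_n$.
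\end{theorem}

For a new patient with profile $z_0$ we obtain a confidence interval.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:bal}, $z_0\T(\wt\beta_\lambda-\beta^0)/\wh\sigma(z_0)\to N(0,1)$ in distribution for every deterministic sequence $z_0\ne0$. The same holds for $\wh\beta_\lambda$ under (\ref{eq:iff}) and the conditions of Theorem~\ref{thm:iff}.
\end{corollary}

Table~\ref{tab} gives the resulting ranges of $p$. Imbalance restricts $\wh\beta_\lambda$ only when $\delta$ is of larger order than $n^{-1/5}$.

\begin{table}[h]
\centering
\caption{Exponents $\alpha$ for which $p=o(n^\alpha)$ gives (\ref{eq:AL}) when $\delta=n^{-\gamma}$, under the conditions of Theorems~\ref{thm:iff} and \ref{thm:bal}. The two middle rows are exact. ZBZ treat fixed $p$ and $\gamma<1/4$.}\label{tab}
\begin{tabular}{lcccc}
\hline\hline
&$0\le\gamma<1/3$&$\gamma=0$&$\gamma=1/9$&$\gamma=1/5$\\\hline
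Norm bound on the remainder&$(1-3\gamma)/2$&$1/2$&$1/3$&$1/5$\\
$\wh\beta_\lambda$, $\pi\ne1/2$&$\min\{1-3\gamma,(1-\gamma)/2\}$&$1/2$&$4/9$&$2/5$\\
$\wh\beta_\lambda$, $\pi=1/2$&$1-3\gamma$&$1$&$2/3$&$2/5$\\
$\wt\beta_\lambda$, any $\pi$&$1-3\gamma$&$1$&$2/3$&$2/5$\\
\hline\hline
\end{tabular}
\end{table}

Conditions (C1)--(C3) ask more of the loss, the tails and the density than ZBZ do. They are needed only because $p$ grows. For completeness we record the fixed-$p$ statement, which follows from classical arguments.

\begin{proposition}\label{prop}
Let $p$ be fixed, $K$ Lipschitz and zero outside $[-1,1]$, $g\le C$ and $E\|Z\|^3\le C$. Assume (C4), (C5), $\|H\|\le C$, and $\sup_{\|h\|\le r_n}\|\nabla^2\ml(\beta^*+h)-H\|\to0$ whenever $r_n=o(\delta)$. If $n\delta^3\to\infty$, then $\wh\beta_\lambda$ satisfies (\ref{eq:AL}) and (\ref{eq:AN}).
\end{proposition}

We do not use Theorem 1 of ZBZ. The last step of its proof appeals to convexity of the criterion, which (\ref{eq:obj}) does not have. Lemma~\ref{lem:loc} in the Appendix locates the global minimizer without convexity.

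\section{Discussion}\label{sec:disc}

Two separate effects limit the number of covariates in an iMCID analysis. The criterion ceases to be nearly quadratic at $p\asymp n\delta^3$, and unequal class sizes create a visible bias at $p\asymp(n\delta)^{1/2}$. In the reflection model the second effect can be removed at no first-order cost.

Some questions remain. Theorem~\ref{thm:iff} characterizes the representation completely, but it does not decide whether the normal limit alone can survive when $p\to\infty$ and $\kappa$ tends to a positive constant not exceeding $C_0$. Outside the reflection model our target is $\beta^*$, and passing to $\beta^0$ requires the usual control of the smoothing bias. Finally, like ZBZ, we treat $\pi$ as known and study the global minimizer. We do not show that a particular optimization method finds it.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

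\begin{proof}[Proof of Lemma~\ref{lem:model}]
(a) Since $Y$ is independent of $(\xi(\beta^0),Z)$ and $w(y)\pr(Y=y)=1$,
\[
\ml(\beta^0+h)-\ml(\beta^0)=E\int_0^1K(u)\int_0^{|Z\T h|}\{g(\delta u+s\mid Z)-g(\delta u-s\mid Z)\}\,ds\,du.
\]
The same formula with $\delta u$ replaced by $0$ holds for the zero-one risk. The expression in braces is nonnegative, and is at least $2cs$ for $s\le c$. Both excess risks are therefore at least $c'E\min\{(Z\T h)^2,1\}$. By (C2), $E(ZZ\T)\succeq cI$ and the Paley--Zygmund inequality, $\pr(|Z\T h|\ge c''\|h\|)\ge c''$. This gives uniqueness and the first inequality in (\ref{eq:curv}). Also $g\ge c^2$ on $[0,\delta+c]$, which gives the second.

(b) Put $m(z)=(\mu_+-\mu_-)\T z/2$. Given $Z=z$ and either value of $Y$, $\xi(\beta^0)$ has density $f\{x-m(z)\}$. This gives the independence and the bound on $g'$. The inequality $g(u+s)\ge g(u-s)$ holds because $|u+s-m|\le|u-s-m|$ for $u\le m$. For (C3), if $|x-m|\ge2\delta$, then $g\ge g(x)$ on the interval that points toward $m$. Otherwise $g\ge f(4)>0$ on both intervals, while $g(x)\le f(0)$.
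\end{proof}

The remaining proofs share some notation and two preliminary lemmas. Let $W$ be either $w(Y)$ or a weight drawn as in Algorithm~\ref{alg}. In both cases $W$ is bounded, $W$ is independent of $(X,Z)$ given $Y$, and $E(W\mid Y)=w(Y)$. Thus $\ml$, $\beta^*$ and $H$ do not depend on the choice. We prove (\ref{eq:main}) for both weights, with $\ml_\lambda$ and the linear term formed from $W$. Write $O=(\xi,Y,Z,W)$, and let $P_n$ and $P$ denote sample and population averages. With $\zeta(h)=\xi-YZ\T h$, define
\begin{gather*}
F(h)=P_n[WL_\delta\{\zeta(h)\}],\qquad\psi_h=WYZK_\delta\{\zeta(h)\},\qquad\ell=-H^{-1}P_n\psi_0,\\
\wh H(h)=-P_n[WK_\delta'\{\zeta(h)\}ZZ\T],\qquad\Omega(h)=P_n[W\ind\{-\delta<\zeta(h)\le\delta\}ZZ\T].
\end{gather*}
Then $\nabla F(h)=P_n\psi_h$. Let $S(h)=P\psi_h$, $H(h)=E\wh H(h)$ and $g_\delta(t)=\int K_\delta(x-t)g(x)dx$, suppressing the dependence of $g$ on $(Y,Z)$. We have
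\[
S(h)=E\{w(Y)YZg_\delta(YZ\T h)\},\qquad H(h)=E\{w(Y)ZZ\T g_\delta'(YZ\T h)\}.
\]
Since $|g_\delta'|\le C$ and $|g_\delta''|\le C/\delta$, conditions (C2)--(C4) give
\begin{equation}\label{a:pop}
S(0)=0,\quad H\succeq cI,\quad\|H(h)\|\le C,\quad\|H(h)-H\|\le C\|h\|/\delta,\quad\|E\Omega(h)\|\le C\delta.
\end{equation}
For unit $v$ we have $E|v\T\psi_0|^k\le C\delta^{1-k}$ for $k=2,3$. With (C4), this shows that $v\T\ell_n$ has variance of exact order $1/(n\delta)$ and Lyapunov ratio $O\{(n\delta)^{-1/2}\}$. Hence (\ref{eq:AL}) implies (\ref{eq:AN}) when $n\delta\to\infty$.

Define
\[
U(r)=\sup_{y=\pm1,\ \|\theta\|\le r,\ \|v\|=1}\big|(P_n-P)\big[W\ind\{Y=y\}(v\T Z)^2(\ind\{\xi\le\theta\T Z\}-\ind\{\xi\le0\})\big]\big|.
\]
We use the left-continuous version of $K'$. Then $K'(u)=\int\ind\{u\le s\}\nu(ds)$ for a finite signed measure $\nu$ on $[-1,1]$ of total mass zero. Also $L(u)=\int\ind\{u\le s\}K(s)ds$. The first coordinate vector $e_1$ satisfies $e_1\T Z=1$, so on $\{Y=y\}$ the event $\zeta(h)\le\delta s$ is the event $\xi\le(yh+\delta se_1)\T Z$. It follows that, for all $h$,
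\begin{multline}\label{a:mix}
|F(h)-F(0)-\ml(\beta^*+h)+\ml(\beta^*)|+\delta^2\|\wh H(h)-H(h)\|\\
+\|\Omega(h)-E\Omega(h)\|\le CU(\|h\|+\delta).
\end{multline}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If $E|V|^k\le k!C^ks$ for all $k\ge2$, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{a:bern}
|(P_n-P)V|\le C'\{(sx/n)^{1/2}+x/n\}.
\end{equation}
Put $\Lambda=\log^2(en/p)$, and note that $p\Lambda/n\le C(p/n)^{2/3}$ for $p\le n$.

\begin{lemma}\label{lem:U}
Assume (C2), (C3) and $p\le n$, and fix $\bar r$. For $0<r\le\bar r$ and $t\ge0$, with probability at least $1-e^{-t}$,
\[
U(r)\le C\big[\{r(p+t)/n\}^{1/2}+\Lambda(p+t)/n\big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
The expression defining $U$ is a quadratic form in $v$. At the cost of a factor $2$, we may restrict $v$ to a $1/4$-net with at most $9^p$ points. Fix $y$ and $v$, and put $Q=W\ind\{Y=y\}(v\T Z)^2$ and $f_\theta=Q\ind\{\xi\le\theta\T Z\}$. By a union bound, it suffices to show for $x\ge p$ that
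\[
\sup_{\|\theta\|\le r}|(P_n-P)(f_\theta-f_0)|\le C\{(rx/n)^{1/2}+\Lambda x/n\}
\]
with probability at least $1-Ce^{-x}$. Since $g$ is bounded, the Cauchy--Schwarz inequality gives
\[
E|f_\theta-f_{\theta'}|^k\le CE\{Q^k|Z\T(\theta-\theta')|\}\le k!C^k\|\theta-\theta'\|.
\]
Let $\epsilon=p/n$, and let $m$ be the least positive integer with $r2^{-m}\le\epsilon^{3/2}$, so that $m\le C\Lambda^{1/2}$. Take $N_0=\{0\}$, and for $1\le j\le m$ take an $r2^{-j}$-net $N_j$ of the ball with $|N_j|\le(3\cdot2^j)^p$. Link each point of $N_j$ to a nearest point of $N_{j-1}$, and apply (\ref{a:bern}) to each link at level $3(j+1)x$. With probability at least $1-Ce^{-x}$,
\begin{align*}
\max_{\theta\in N_m}|(P_n-P)(f_\theta-f_0)|&\le C\sum_{j=1}^m\Big[\Big\{\frac{r2^{-j}(j+1)x}n\Big\}^{1/2}+\frac{(j+1)x}n\Big]\\
&\le C\{(rx/n)^{1/2}+\Lambda x/n\}.
\end{align*}
For general $\theta$, choose $\theta'\in N_m$ within distance $\epsilon^{3/2}$. Choose $\tau=C\Lambda^{1/2}$ so that $\pr(Q>\tau)\le\epsilon^2$. Then
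\[
|f_\theta-f_{\theta'}|\le V_{\theta'}+\tau\epsilon^{-2}\{Z\T(\theta-\theta')\}^2,\qquad V_{\theta'}=Q\ind\{|\xi-Z\T\theta'|\le\epsilon\}+Q\ind\{Q>\tau\}.
\]
We have $EV_{\theta'}^k\le k!C^k\epsilon$ for $k\ge1$. So (\ref{a:bern}) at level $3(m+1)x$ gives $(P_n+P)V_{\theta'}\le Cmx/n$ for all $\theta'\in N_m$. A net and (\ref{a:bern}) also give $\|(P_n+P)ZZ\T\|\le C(1+x/n)$. Both statements hold with probability at least $1-Ce^{-x}$. The quadratic term then contributes at most $C\tau\epsilon(1+x/n)\le C\tau x/n$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:loc}
Assume (C1)--(C5). For large $n$ and $\max\{\delta,C(p/n)^{1/3}\}\le r\le1$, the following holds with probability at least $1-C\exp(-cnr^3)-C\exp(-cn^{1/4})$: the criterion $\ml_\lambda$ attains its minimum, and every minimizer is within $r$ of $\beta^*$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
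Moving from $\beta^*$ to $\beta^*+h$ lowers the penalty by at most $\bar\lambda\min(\|h\|,1)$. For $\|h\|\ge n^{-1/3}$ this is negligible compared with the lower bound in (C4).

Consider a shell $r_j\le\|h\|\le2r_j$, where $r_j=2^jr\le1$. The excess risk there is at least $cr_j^2$, and by (\ref{a:mix}) the sampling error is at most $CU(3r_j)$. Apply Lemma~\ref{lem:U} with $t=c'\min(nr_j^3,nr_j^2/\Lambda)$. If $c'$ is small and $r/(p/n)^{1/3}$ is large, the sampling error is at most $cr_j^2/2$. Since $nr_j^2/\Lambda\ge c4^jn^{1/4}$, the failure probabilities sum to the stated bound.

For $\|h\|\ge1$ the excess risk is at least $c$. Half-spaces in $\mathbb R^{p+1}$ have VC dimension $p+2$, and $W$ takes finitely many values. The VC and bounded differences inequalities therefore bound the sampling error by $C\{(p+t)/n\}^{1/2}$, uniformly in $h$, with probability at least $1-e^{-t}$. Take $t=c'n$, and note that the hypothesis on $r$ makes $p/n$ small. On the intersection of these events, $\inf_{\|h\|\ge r}\ml_\lambda(\beta^*+h)>\ml_\lambda(\beta^*)$. The claim follows by continuity.
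\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Throughout, $n$ is large.

\emph{Step 1: regular samples.} Let
\[
D=\max\{\delta^{-2}U(2\delta),\ \delta^{-1}\|P_n\psi_0\|\}.
\]
For unit $v$, the variable $\delta v\T\psi_0$ has mean zero and satisfies (\ref{a:bern}) with $s=\delta$. A net and Lemma~\ref{lem:U} give $D\le C\kappa^{1/2}(1+t/p)$ with probability at least $1-2e^{-t}$. Take $t=2p\log(1/\kappa)$, and use $\kappa^p\le\kappa/p$ for $\kappa\le1/2$. With $\eta=C_1\rho$ and $C_1$ large, we obtain
\begin{equation}\label{a:D}
\pr(D>\eta)\le2(n\delta^3)^{-2},\qquad ED^4\le C\kappa^2.
\end{equation}

Replacing one observation changes $D$ by at most $C_2\eta$ if the old and new covariates satisfy $\|Z\|^2\le\eta n\delta^2$. Call a sample \emph{regular} if $D\le(2+C_2)\eta$ and $\max_i\|Z_i\|^2\le\eta n\delta^2$. For a regular sample, Taylor's formula, (C4) and (\ref{a:mix}) give
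\begin{equation}\label{a:low}
F(h)-F(0)\ge c\|h\|^2-C\eta\delta\|h\|\qquad(\|h\|\le\delta).
\end{equation}
Let $F_-$ be $F$ with the first summand deleted, keeping the factor $1/n$. For $|k|\le\sup|K_\delta|$, let
\[
F_k(h)=F_-(h)+n^{-1}W_1Y_1kZ_1\T h.
\]
Here and below $Z_1$ is the profile of the first patient. Since $\|Z_1\|/(n\delta)\le\|Z_1\|^2/(n\delta)\le\eta\delta$ and $\bar\lambda\le\eta\delta$, inequality (\ref{a:low}) also holds for $F_-$, for $F_k$, and for $F$ plus the penalty. Fix $C_3$ so large that all these lower bounds are positive for $C_3\eta\delta\le\|h\|\le\delta$, and let $B=\{h:\|h\|\le C_3\eta\delta\}$. By (\ref{a:pop}) and (\ref{a:mix}), a regular sample satisfies
\begin{equation}\label{a:reg}
\sup_{h\in B}\|\wh H(h)-H\|\le C\eta,\qquad\sup_{h\in B}\|\Omega(h)\|\le C\delta.
\end{equation}
The first bound persists when one summand is deleted. So all these functions are $c$-strongly convex on $B$, and each has a unique minimizer over $B$, which is interior. For $F$, with or without the penalty, this uses only the bound on $D$.

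Let $\wh h$ and $\wh h_-$ minimize $F$ and $F_-$ over $B$. In case of ties we make a measurable choice, with $\wh h_-$ a function of $O_2,\dots,O_n$. Put $t=Y_1Z_1\T\wh h_-$. For a regular sample $\nabla F(\wh h_-)=n^{-1}\psi_{\wh h_-}(O_1)$. Strong convexity and the Lipschitz property of $K$ then give
\begin{equation}\label{a:loo}
\|\wh h-\wh h_-\|\le\frac Cn\|\psi_{\wh h_-}(O_1)\|,\qquad|K_\delta\{\zeta_1(\wh h)\}-K_\delta(\xi_1-t)|\le C\eta|K_\delta(\xi_1-t)|.
\end{equation}

Define
\[
\chi=\min\{1,(2-D/\eta)_+\},\qquad b_n=E\{\chi(\wh h-\ell)\}.
\]
Let $\mathcal E_n$ be the intersection of $\{D\le\eta\}$ with the event of Lemma~\ref{lem:loc} for $r=\delta$. It has the required probability. On $\mathcal E_n$ we have $\chi=1$ and $\wh\beta_\lambda-\beta^*\in B$, and strong convexity gives $\|\wh\beta_\lambda-\beta^*-\wh h\|\le C\bar\lambda$. Fix a unit vector $v$, and put $a=H^{-1}v$ and $R=v\T(\wh h-\ell)$. To prove (\ref{eq:main}), it suffices to show that
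\begin{equation}\label{a:goal}
{\rm var}(\chi R)\le C\eta^2/(n\delta).
\end{equation}

\emph{Step 2: reduction to one observation.} Let $O_1',\dots,O_n'$ be an independent copy of the sample, and let $D^{(i)}$ be $D$ with $O_i$ replaced by $O_i'$. Write $\chi'$, $R'$ and $\wh h'$ for the quantities computed with $O_1'$ in place of $O_1$. We can write $D=\sup_{f\in\mathcal F}|(P_n-P)f|$ for a class $\mathcal F$. Choosing $f$ to nearly attain this supremum shows that
\[
\sum_i(D-D^{(i)})_+^2\le V^2:=\sup_{f\in\mathcal F}n^{-2}\sum_i\{f(O_i)-f(O_i')\}^2.
\]
With independent random signs $\varepsilon_i$, we have $V^2\le E_\varepsilon\sup_f|n^{-1}\sum_i\varepsilon_i\{f(O_i)-f(O_i')\}|^2$. Jensen's inequality and symmetry give $EV^4\le16ED^4$. If $D\ge D^{(1)}$, then $\chi\ne\chi'$ requires $D>\eta$. Hence, by exchangeability and (\ref{a:D}),
\begin{equation}\label{a:chi}
nE(\chi-\chi')^2\le2\eta^{-2}E[V^2\ind\{D>\eta\}]\le C(n\delta^3)^{-1}\le C\eta^2.
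\end{equation}

Let $A_0$ be the event that $Z_1,\dots,Z_n,Z_1'$ all have squared norm at most $\eta n\delta^2$. We have $p=o(\eta n\delta^2)$ and $\eta n\delta^2\ge n^{1/3}$, so (C2) gives $\pr(A_0^c)\le Cn\exp(-cn^{1/3})$. The variables that we integrate over $A_0^c$ have second moments bounded by a power of $n$. Their contributions are smaller than any power of $1/n$, and we omit them.

Let $R_-=v\T\wh h_-+n^{-1}\sum_{i\ge2}a\T\psi_0(O_i)$ and $A=A_0\cap\{\chi'>0\}$. Since $|R|\le C\eta\delta$ when $\chi>0$,
\[
|\chi R-\chi'R'|\le\ind\{\chi'>0\}|R-R_-|+\ind\{\chi>0\}|R'-R_-|+C\eta\delta|\chi-\chi'|.
\]
For a symmetric statistic $T$, the Efron--Stein inequality states that ${\rm var}(T)\le nE(T-T')^2/2$ \citep[Theorem 3.1]{blm}. With (\ref{a:chi}), it gives
\begin{equation}\label{a:ES}
{\rm var}(\chi R)\le CnE\{(R-R_-)^2\ind_A\}+C\eta^2/(n\delta).
\end{equation}

The event $A$ does not involve $\xi_1$. On $A$, the sample obtained by setting $\xi_1=x$ is regular for \emph{every} real $x$. Let $\wh h(x)$ be its minimizer, and define
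\[
u(x)=x-Y_1Z_1\T\wh h(x),\qquad q(x)=v\T\{\wh h(x)-\wh h_-\}+n^{-1}W_1Y_1(a\T Z_1)K_\delta\{u(x)\}.
\]
Then
\[
R-R_-=q(\xi_1)-n^{-1}a\T(\psi_{\wh h}-\psi_0)(O_1).
\]
We have $\int K_\delta^2\le C/\delta$ and $\int\{K_\delta(x-t)-K_\delta(x)\}^2dx\le Ct^2/\delta^3$. Also $\wh h_-\in B$ is independent of $O_1$. Therefore (\ref{a:loo}) gives
\[
E[\{a\T(\psi_{\wh h}-\psi_0)(O_1)\}^2\ind_A]\le CE\{(a\T Z_1)^2(\eta^2/\delta+t^2/\delta^3)\}\le C\eta^2/\delta.
\]
In view of (\ref{a:ES}), the bound (\ref{a:goal}) will follow from
\begin{equation}\label{a:q}
nE\{q(\xi_1)^2\ind_A\}\le C\eta^2/(n\delta).
\end{equation}

\emph{Step 3: sliding the observation out of the window.} We work on $A$, and a dot denotes $d/dx$. By strong convexity, $\wh h(x)$ and $q(x)$ are Lipschitz in $x$. If $|x-t|\ge\delta$, the first observation contributes no gradient at $\wh h_-$. Then $\wh h(x)=\wh h_-$ and $q(x)=0$. If $|x-t|<\delta$, it follows that $q(x-2\delta)=q(x+2\delta)=0$. Integrating $\dot q$ over the interval supplied by (C3) gives $q(x)^2g(x)\le C\delta\int\dot q^2g$. Integrating this over $|x-t|<\delta$, we obtain
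\begin{equation}\label{a:poinc}
\int q^2g\le C\delta^2\int\dot q^2g.
\end{equation}

Now differentiate the first-order condition for $\wh h(x)$. The chain rule holds for almost every $x$ with our version of $K'$, because the derivative of a Lipschitz function vanishes almost everywhere on the preimage of a null set. Let $M$ be the matrix $\wh H\{\wh h(x)\}$ of the sample with $\xi_1=x$. Then
\[
\frac{d}{dx}\wh h(x)=-n^{-1}W_1Y_1K_\delta'\{u(x)\}M^{-1}Z_1.
\]
In particular $|\dot u-1|\le C\|Z_1\|^2/(n\delta^2)\le C\eta$. Hence
\[
\dot q(x)=n^{-1}W_1Y_1K_\delta'\{u(x)\}\{d\T Z_1+(\dot u-1)a\T Z_1\},\qquad d=(H^{-1}-M^{-1})v,
\]
and $\|d\|\le C\eta$ by (\ref{a:reg}). For any regular sample, define $d$ in the same way and put
\[
\Xi_i=W_i\ind\{-\delta<\zeta_i(\wh h)\le\delta\}\{(d\T Z_i)^2+\eta^2(a\T Z_i)^2\}.
\]
Put $\Xi_i=0$ for other samples. For almost every $x$, $\dot q(x)^2$ is at most $Cn^{-2}\delta^{-4}\Xi_1$, evaluated at $\xi_1=x$. Given all other variables, $\xi_1$ has density $g$. So (\ref{a:poinc}) gives
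\[
E\{q(\xi_1)^2\ind_A\}\le Cn^{-2}\delta^{-2}E\Xi_1.
\]
Regularity, $\wh h$ and $d$ are symmetric functions of the sample. Hence, by (\ref{a:reg}),
\[
E\Xi_1=E\Big(\frac1n\sum_i\Xi_i\Big)=E\big[\ind\{\text{regular}\}\{d\T\Omega(\wh h)d+\eta^2a\T\Omega(\wh h)a\}\big]\le C\delta\eta^2.
\]
This proves (\ref{a:q}), and therefore (\ref{eq:main}).

\emph{Step 4: the balanced case.} Assume (R). Suppose either that $W=w(Y)$ and $\pi=1/2$, or that $W$ is the weight of Algorithm~\ref{alg}. Then $W$ has a single nonzero value, $\pr(Y=y,W>0)=\pi_0$ for both values of $y$, and $(Y,W)$ is independent of $(\xi,Z)$. So replacing $Y_i$ by $-Y_i$ for all $i$ with $W_i>0$ preserves the law of the sample. This map turns $F(h)$ into $F(-h)$, turns $\ell$ into $-\ell$, and leaves $D$ unchanged. Since $\wh h$ is unique when $\chi>0$, the map changes the sign of $\chi(\wh h-\ell)$. Hence $b_n=0$, which proves (ii).

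\emph{Step 5: the bias.} Let $W=w(Y)$ and $s_n=(n\delta)^{-1/2}$. Since $E\ell=0$, (\ref{a:D}) gives $E(\chi v\T\ell)=O(\eta s_n)$. Thus
\begin{equation}\label{a:b}
v\T b_n=E\{\chi a\T S(\wh h)\}-E[\chi a\T\{S(\wh h)-H\wh h\}]+O(\eta s_n).
\end{equation}
Under (C6), $g_\delta''$ is bounded by $C$ and is $(C/\delta)$-Lipschitz. Hence $|a\T\{S(h)-Hh\}|\le C\|h\|^2$. Under (R) the quadratic terms cancel:
\[
|a\T\{S(h)-Hh\}|=\big|E[(a\T Z)\{g_\delta(Z\T h)-g_\delta(-Z\T h)-2g_\delta'(0)Z\T h\}]\big|\le C\|h\|^3/\delta.
\]
By strong convexity, $E(\chi\|\wh h\|^2)\le CE\|P_n\psi_0\|^2\le Cp/(n\delta)$. So the second term of (\ref{a:b}) is $O\{p/(n\delta)\}$ in general, and $O\{\eta p/(n\delta)\}$ under (R).

For the first term, apply (\ref{a:loo}) to the primed sample. This gives $E(\chi'\|\wh h'-\wh h_-\|)\le Cp^{1/2}/n\le C\eta s_n$. Since $S$ is Lipschitz and $O_1$ is independent of $(\chi',\wh h_-)$,
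\[
E\{\chi a\T S(\wh h)\}=E\{\chi'a\T S(\wh h_-)\}+O(\eta s_n)=E\{\chi'a\T\psi_{\wh h_-}(O_1)\}+O(\eta s_n).
\]
The first-order condition and exchangeability give $E\{\chi\psi_{\wh h}(O_1)\}=0$. The sample is regular on $A_0\cap\{\chi\ne\chi'\}$. So (\ref{a:loo}), (\ref{a:chi}) and the Cauchy--Schwarz inequality give $E\{\chi'a\T\psi_{\wh h}(O_1)\}=O(\eta s_n)$. Subtracting,
\begin{equation}\label{a:I}
E\{\chi a\T S(\wh h)\}=E\{\chi'\ind_{A_0}W_1Y_1(a\T Z_1)\mathcal I\}+O(\eta s_n),
\end{equation}
where $\mathcal I=\int[K_\delta(x-t)-K_\delta\{u(x)\}]g(x)dx$.

The integral $\mathcal I$ contains a cancellation, which a change of variables exposes. On $A$, let $h_k$ minimize $F_k$ over $B$, and put
\[
\Phi(k)=-Y_1Z_1\T(h_k-\wh h_-),\qquad\omega=n^{-1}W_1Z_1\T H^{-1}Z_1\le C\eta\delta^2.
\]
The first-order condition gives $\Phi(k)=n^{-1}W_1kZ_1\T\bar H^{-1}Z_1$, where $\bar H$ is the average Hessian of $F_-$ on the segment from $\wh h_-$ to $h_k$. Hence $\Phi(k)=\omega k\{1+O(\eta)\}$. By strong convexity, $\Phi$ is $C\omega$-Lipschitz. By uniqueness, $\wh h(x)=h_k$ for $k=K_\delta\{u(x)\}$. Therefore $u=u(x)$ solves
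\[
x=t+u-\Phi\{K_\delta(u)\}.
\]
The right side is an increasing bi-Lipschitz function of $u$, because $\Phi\circ K_\delta$ is $C\eta$-Lipschitz. Let $\Gamma$ be the distribution function of $g$, and let $\Phi_1(k)=\int_0^k\Phi$. Changing variables and integrating by parts twice,
\begin{align*}
\mathcal I&=-\int K_\delta'(u)\big(\Gamma(t+u)-\Gamma[t+u-\Phi\{K_\delta(u)\}]\big)du\\
&=-\int K_\delta'(u)\Phi\{K_\delta(u)\}g(t+u)du+O(\omega^2\delta^{-3})\\
&=\int\Phi_1\{K_\delta(u)\}g'(t+u)du+O(\eta\omega/\delta)\\
&=\frac\omega2\int K_\delta^2g'+O\Big\{\frac\omega\delta\Big(\eta+\frac{|t|}\delta\Big)\Big\}.
\end{align*}
The last line uses $|g'|\le C$ and $\int|K_\delta(x-t)^2-K_\delta(x)^2|dx\le C|t|/\delta^2$. By (C2) and the independence of $\wh h_-$ and $Z_1$, we have $E\{|a\T Z_1|\|Z_1\|^2(\eta+|t|/\delta)\}\le Cp\eta$. Also $\chi'$ is independent of $O_1$, and $E(1-\chi')\le C\eta$. So (\ref{a:I}) becomes
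\[
E\{\chi a\T S(\wh h)\}=\frac1{2n}E\Big\{w(Y)^2Y(a\T Z)(Z\T H^{-1}Z)\int K_\delta^2g'\Big\}+O\Big(\eta s_n+\frac{\eta p}{n\delta}\Big).
\]
The leading term is $O\{p/(n\delta)\}$. Under (R) it equals $v\T b_n^0$, because $E\{w(Y)^2Y\}=(1-2\pi)/\{\pi(1-\pi)\}$. All bounds are uniform in $v$, so (i) and (iii) follow from (\ref{a:b}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency follows from Lemma~\ref{lem:model} and Theorem~\ref{thm:exp}. In this proof $W=w(Y)$, $\wh h=\wh\beta_\lambda-\beta^0$ and $T(z_0)=z_0\T\wh h/\sigma_n(z_0)$. We pass to subsequences freely.

(a) Let $\kappa>C_0\ge1$, so that $\delta\le(p/n)^{1/3}$. Apply Lemma~\ref{lem:loc} with $r=M(p/n)^{1/3}$, choosing first $M$ large and then $c_0$ so small that $r\le1$. For large $n$, with probability at least $0.9$,
\[
\frac1p\sum_{j=1}^pT(e_j)^2\le\frac{Cn\delta r^2}p=CM^2\kappa^{-1/3}.
\]
So some coordinate $j=j_n$ has $\pr\{|T(e_j)|>1\}\le0.1+CM^2C_0^{-1/3}$. For $C_0$ large this is at most $0.2$, whereas the standard normal value exceeds $0.3$.

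(b) Here $\delta\le Cn^{-1/3}$, so $|T(e_1)|\le Cn^{1/3}\|\wh h\|$. Lemma~\ref{lem:loc} gives $\limsup_n\pr\{|T(e_1)|>x\}\le Ce^{-cx^3}$ for all large $x$. This is incompatible with a standard normal limit.

(c) Take $z_0=He_1$, whose norm is of exact order one. Since $e_1\T Z=1$ and $g'\ge c$ on the support of $K_\delta$, we have $|z_0\T b_n^0|\ge cp/(n\delta)$. By Theorem~\ref{thm:exp}(iii), $z_0\T b_n/\sigma_n(z_0)$ does not tend to zero. Since $T(z_0)-z_0\T b_n/\sigma_n(z_0)$ is asymptotically standard normal, (\ref{eq:AN}) fails.

As (\ref{eq:AL}) implies (\ref{eq:AN}), it remains to rule out (\ref{eq:AL}) when $\kappa$ is bounded away from zero and infinity. In that case $p/(n\delta)\asymp\delta^2$ and $\|\ell\|=O_P(\delta)$. Constants may now depend on the bounds for $\kappa$.

Suppose that (\ref{eq:AL}) holds. Since it holds for every sequence, it holds uniformly over unit vectors. A uniformly random unit vector $v$ satisfies $\pr\{|v\T h|\ge\|h\|/(2p^{1/2})\}\ge c$ for every $h$. Averaging over $v$ gives $\|\wh h-\ell\|=o_P(\delta)$. By (\ref{a:pop}), (\ref{a:mix}) and Lemma~\ref{lem:U}, $\sup_{\|h\|\le M\delta}\|\wh H(h)\|=O_P(1)$ for each fixed $M$. By Lemma~\ref{lem:loc} with $r=1$ and the first-order condition, $\|P_n\psi_{\wh h}\|=O_P(\bar\lambda)=o_P(\delta)$. Therefore
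\begin{equation}\label{a:grad}
\|P_n\psi_\ell\|=o_P(\delta).
\end{equation}

Form $\wt O_i$ from $O_i$ as follows. If $K_\delta(\xi_i)=0$, redraw the label independently, update its weight, and keep $(\xi_i,Z_i)$. Otherwise put $\wt O_i=O_i$. By (R), the new sample has the same law as the old one. It also has the same $\ell$. Put $V_i=\psi_\ell(O_i)-\psi_\ell(\wt O_i)$. Applying (\ref{a:grad}) to both samples gives $\|n^{-1}\sum_iV_i\|=o_P(\delta)$.

Exchanging $O_i$ and $\wt O_i$ preserves the joint law and changes the sign of $V_i$ alone. So $(V_i)$ has the same law as $(\varepsilon_iV_i)$ for independent random signs $\varepsilon_i$. Since $E_\varepsilon\|\sum_i\varepsilon_iV_i\|^4\le3(\sum_i\|V_i\|^2)^2$, the conditional Paley--Zygmund inequality gives
\begin{equation}\label{a:Q}
Q_n:=n^{-2}\sum_i\|V_i\|^2=o_P(\delta^2).
\end{equation}

If $V_i\ne0$, then $\ell$ equals the sum $\ell_{(i)}$ with term $i$ omitted, which is independent of $(O_i,\wt O_i)$. The analogous statement holds for two indices. Hence $E\|V_i\|^4\le Cp^2/\delta^3$ and, for $i\ne j$, $E(\|V_i\|^2\|V_j\|^2)\le Cp^2/\delta^2$. It follows that $EQ_n^2\le C\delta^4$. By uniform integrability, (\ref{a:Q}) implies $EQ_n=o(\delta^2)$.

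We now contradict this. Given $(\xi_i,Z_i)$ with $K_\delta(\xi_i)=0$, the two labels differ with probability $2\pi(1-\pi)$. Since $K\ge0$ and $w\ge1$, in that case $\|V_i\|\ge\|Z_i\|K_\delta(\xi_i-Z_i\T\ell_{(i)})$. Let $u_1=\sup\{u:K(u)>0\}$, and recall that $g$ is bounded below on $[0,\delta+c]$. For a small fixed $c'$ and $c'\delta\le t\le2c'\delta$,
\[
\int_{\{K_\delta(x)=0\}}K_\delta(x-t)^2g(x)dx\ge\int_{\delta u_1}^{\delta u_1+t}K_\delta(x-t)^2g(x)dx\ge\frac c\delta\int_{u_1-c'}^{u_1}K^2,
\]
and the last integral is positive. By the Paley--Zygmund and Markov inequalities, $cp\le\|Z_i\|^2\le Cp$ with probability bounded away from zero. For each such value $z$, the variable $z\T\ell_{(i)}/\delta$ has mean zero and variance of exact order $\kappa\asymp1$. By the Berry--Esseen theorem, it lies in $[c',2c']$ with probability bounded away from zero. Thus $E\|V_i\|^2\ge cp/\delta$, and $EQ_n\ge cp/(n\delta)\ge c\delta^2$. This is the desired contradiction.
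\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
By Steps 1--4 of the proof of Theorem~\ref{thm:exp}, each $\wh\beta^{(j)}$ satisfies (\ref{eq:main}) with $b_n=0$ and with the linear term $\ell^{(j)}$ formed from the weights $W_{ij}$. The $J$ corresponding events hold together with probability at least $1-CJ(n\delta^3)^{-2}\to1$. On their intersection, the average remainder obeys the same mean square bound, by Jensen's inequality. Finally,
\[
\frac1J\sum_j\ell^{(j)}-\ell_n=-H^{-1}\frac1{nJ}\sum_{i,j}\{W_{ij}-w(Y_i)\}Y_iZ_iK_\delta(\xi_i).
\]
Given the data, the summands are independent with mean zero. So each unit contrast of this difference has mean square at most $C/(Jn\delta)=o\{1/(n\delta)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With probability tending to one, either estimator equals $\beta^0+h$ with $\|h\|\le C\rho\delta$. Take $W=w(Y)$. By (\ref{a:pop}), (\ref{a:mix}) and (\ref{a:D}), $\|\wh H-H\|=o_P(1)$. Like $K'$, the function $K^2$ is a mixture of indicators with total mass zero. Since $g$ is Lipschitz, the argument for (\ref{a:mix}) gives $\delta\|\wh G-G\|\le C\delta^{-1}U(2\delta)+C\|h\|=o_P(1)$. The eigenvalues of $H$ and $\delta G$ lie in $[c,C]$, so $\wh\sigma(z_0)/\sigma_n(z_0)\to1$ in probability. The result follows from Slutsky's theorem.
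\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write each of $L$ and $K$ as a difference of two monotone Lipschitz functions that are constant on each side of $[-1,1]$. For such a function $\phi$, the class of functions $\phi\{\zeta(h)/\delta\}-\phi(\xi/\delta)$ with $\|h\|\le r$ is VC-subgraph with bounded index. It remains so after multiplication by a fixed function \citep[Lemma 2.6.18]{vw}. It has the envelope $C\min(1,r\|Z\|/\delta)\ind\{|\xi|\le\delta+r\|Z\|\}$, whose conditional second moment given $(Y,Z)$ is at most $C\min(r\|Z\|,1)$. For such classes, the expected supremum of $|P_n-P|$ is at most $Cn^{-1/2}$ times the $L_2$ norm of the envelope \citep[Theorem 2.14.1]{vw}. Hence
\begin{gather*}
E\sup_{\|h\|\le r}|F(h)-F(0)-\ml(\beta^*+h)+\ml(\beta^*)|\le C\{\min(r,1)/n\}^{1/2},\\
E\sup_{\|h\|\le r}\|(P_n-P)(\psi_h-\psi_0)\|\le C(r/\delta)^{1/2}(n\delta)^{-1/2}.
\end{gather*}
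Use the first bound and Markov's inequality on the shells in the proof of Lemma~\ref{lem:loc}, starting from $r=Mn^{-1/3}$. The failure probability is at most $CM^{-3/2}+o(1)$. Thus $\wh h=\wh\beta_\lambda-\beta^*$ is $O_P(n^{-1/3})=o_P(\delta)$. The second bound and the first-order condition now give
\[
0=P_n\psi_0+\{H+o_P(1)\}\wh h+o_P\{(n\delta)^{-1/2}\}.
\]
This proves (\ref{eq:AL}). The Lyapunov ratio is again $O\{(n\delta)^{-1/2}\}$, so (\ref{eq:AN}) follows.
\end{proof}

\end{document}
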